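# Almost-linear time many-to-many matching with demands and capacities in fixed dimension: exact for integer $L_1$ and $L_\infty$ instances, approximate for Euclidean ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given point sets $A$ and $B$ with $|A|+|B|=n$, a *many-to-many matching with demands and capacities* (MMDC) is a set of distinct pairs of $A\times B$ in which every point $p$ occurs at least $Dem(p)$ and at most $Cap(p)$ times. We give deterministic algorithms for arbitrary demands and capacities in any fixed dimension $d$. For integer coordinates in $[-D,D]$ and the $L_1$ or $L_\infty$ distance, we find a minimum-cost MMDC in $n^{1+o(1)}\log D$ arithmetic operations. For real coordinates and the Euclidean distance, we find a $(1+\varepsilon)$-approximation in $(n/\varepsilon^d)^{1+o(1)}$ time. The matching may have $\Theta(n^2)$ pairs, so it is returned in a compact form from which they can be listed. Both results come from a minimum-cost flow algorithm for networks given as unions of bicliques, each with a uniform arc capacity and costs of the form $\gamma_u+\gamma_v$. For polynomially bounded integer data, its running time is almost linear in the total number of vertices of the bicliques, however many arcs they contain.

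## 1 Introduction

Let $A$ and $B$ be two sets with $n$ elements in total, and let each element $p$ have an integer *demand* $Dem(p)$ and *capacity* $Cap(p)$ in $[0,n]$. An MMDC is a set $\mathcal M\subseteq A\times B$ with $Dem(p)\le deg(p)\le Cap(p)$ for all $p$. Its cost is the sum of the costs of its pairs. Unit demands give the *limited-capacity many-to-many matching* (LCMM), and dropping the capacities as well gives the *many-to-many matching* (MM). Larger demands arise when, for example, a sensor must report to several different base stations.

Gabow [8] solved the problem on general graphs as a degree-constrained subgraph problem. Rajabi-Alni and Minaei-Bidgoli [19] presented an $O(n^3)$ time algorithm for the LCMM with non-negative real costs. For polynomially bounded integer costs, minimum-cost flow gives an optimal MMDC in $n^{2+o(1)}$ time [5, 2], or in $n^2\log^{O(1)}n$ expected time [21].

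When $A$ and $B$ are point sets, the input has linear size. The MM can be solved in $O(n\log n)$ time on the line [6], approximated in $O_\varepsilon(n\log n)$ time in fixed dimension [1], and solved in subquadratic time for planar points with bounded integer coordinates [16]. On the line, $O(n^2)$ time algorithms have been given for the LCMM [17] and the MMDC [18]. We know of no subquadratic algorithm or approximation scheme for the minimum-cost MMDC with arbitrary demands and capacities, even on the line.

The difficulty is that a pair may be used only once. The usual approach partitions $A\times B$ into bicliques and replaces each by a star, as in Feder and Motwani [7] and Cabello, Cheong, Cheng and Knauer [3]. This works when pairs may be repeated, and for unit demands, where repetition never helps. A star, however, lets one point send everything to a single partner. No other sparse gadget avoids this. By path decomposition, a network that carries $k^2$ units from $k$ sources to $k$ sinks, but at most one unit between any given source and sink, has $\Omega(k^2)$ arcs.

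In this paper, we prove the following. All algorithms are deterministic.

* Minimum-cost flow on a biclique network of size $N$ (defined in Section 2) with polynomially bounded integer data takes $N^{1+o(1)}$ time (Theorem 2). Every arc keeps its own capacity constraint, and there may be $\Theta(N^2)$ arcs.
* In fixed dimension, for integer coordinates in $[-D,D]$, a minimum-cost MMDC under $L_1$, $L_\infty$ or any fixed rational polyhedral norm takes $n^{1+o(1)}\log D$ operations (Theorem 4). This includes the line, although the bounds of [17, 18] do not depend on the coordinates.
* In fixed dimension $d$, for real coordinates and any fixed positive power of the Euclidean distance, a $(1+\varepsilon)$-approximate MMDC takes $(n/\varepsilon^d)^{1+o(1)}$ time (Theorem 5).

In each case the output gives the degree of every vertex in every biclique. Listing a matching $\mathcal M$ takes $O(|\mathcal M|)$ additional time.

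We follow the $\ell_1$ descent method of Chen et al. [5] in the dual form of van den Brand et al. [2], whose cut data structure is our main tool. The new ingredients are a smoothed objective whose barrier has near-linearly many terms, and a sparse dynamic graph that represents its gradient and residual capacities. The smoothing kernel is the entropic one [15], and the aim of making the barrier depend on the number of vertices comes from Lee and Sidford [13]. Our hierarchy of cells borrows from the fast multipole method [12] and from deformable spanners [10].

We begin with the tools, then give the flow algorithm, and finally apply it to point sets.

## 2 Preliminaries

A *biclique network* consists of a vertex set $V$, integer supplies $b_q$ ($q\in V$) that sum to zero, and a list of *blocks*. A block has an integer capacity $c\ge1$ and two nonempty *sides* $P$ and $Q$, whose elements are *terminals*. A terminal $i$ belongs to one block, sits at a vertex $\nu(i)$, and has an integer cost $\gamma_i$. The terminals of one side sit at distinct vertices.

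For every $(u,v)\in P\times Q$ there is an arc from $\nu(u)$ to $\nu(v)$ with capacity $c$ and cost $\gamma_u+\gamma_v$. An ordinary arc is a block with $|P|=|Q|=1$. The *size* $N$ is the number of vertices plus the number of terminals.

A flow $x$ is *feasible* if $0\le x_{uv}\le c$ on every arc and each vertex $q$ has net outflow $b_q$. The *throughput* of a terminal is the total flow on its arcs. The throughputs determine the cost. For arc values $X$, let $(\operatorname{div}X)_u=\sum_vX_{uv}$ for $u\in P$ and $(\operatorname{div}X)_v=-\sum_uX_{uv}$ for $v\in Q$.

Given $y\in\mathbb R^V$, the *position* of $u\in P$ is $z_u=y_{\nu(u)}-\gamma_u$, and that of $v\in Q$ is $z_v=y_{\nu(v)}+\gamma_v$. Put $s_{uv}=z_u-z_v$ and
$$F(y)=\sum_{uv}c\,(s_{uv})_+-b\cdot y .$$
Every feasible flow satisfies
$$F(y)+\operatorname{cost}(x)=\sum_{uv}\big(c\,(s_{uv})_+-x_{uv}s_{uv}\big)\ge0. \tag{1}$$
By linear programming duality, $F^*=\min F$ is minus the optimal cost.

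For a capacitated undirected graph $H$, write $\|\Delta\|_H=\sum_{e=qq'}\operatorname{cap}(e)|\Delta_q-\Delta_{q'}|$.

**Lemma 1** (Gale [9]). *If $|g\cdot\Delta|\le\delta\|\Delta\|_H$ for all $\Delta$, then some flow in $H$ has net outflows $g$ and sends at most $\delta\operatorname{cap}(e)$ along each edge $e$.*

The next result is the deterministic data structure of [2, Section 5, Definition 5.2], restated in [14, Section 4.1].

**Theorem 1** ([2]). *Let $H$ be a graph with capacities in $[m^{-O(1)},m^{O(1)}]$, a polynomially bounded vertex vector $g$ of sum zero, and potentials $y$. Let $0<\tau\le 1$. For some $\kappa=m^{o(1)}$, a deterministic data structure supports the following operations.*

* *Insert or delete an edge, transfer an amount of $g$ between two vertices, or read a potential.*
* *Return $g(S)$ and a number $U\ge\|\mathbf 1_S\|_H$ for an implicit set $S$ with $g(S)/U\le\kappa^{-1}\min_\Delta g\cdot\Delta/\|\Delta\|_H$.*
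* *Toggle: given $0<\eta\le1/U$, add $\eta\mathbf 1_S$ to $y$ and report a set of edges. The set includes every edge whose potential difference has changed by at least $\tau/\operatorname{cap}(e)$ since it was inserted or last reported.*

*The first $T$ toggles report at most $\kappa T/\tau$ edges. If $m$ bounds the numbers of vertices, edges and operations, the total time is $m(\kappa/\tau)^{O(1)}$.*

We also use that an explicit network with $m$ arcs and polynomially bounded integer data has an integral minimum-cost flow computable in deterministic $m^{1+o(1)}$ time [2].

The following lemma adapts the greedy construction of Gale and Ryser [9, 20].

**Lemma 2.** *Given the throughputs of a feasible flow, in $O(N\log^2N)$ time we can find $O(N)$ arcs and their values in a feasible flow that has the same throughputs and equals $0$ or $c$ on all other arcs. In a block with $c=1$ and integer throughputs this flow is integral, and its nonzero arcs can be listed in $O(1)$ additional time each.*

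*Proof.* Scale a block so that $c=1$, and view its flow as a matrix. We fill in one row at a time. Let $r$ be the sum of the current row and $d_v$ the remaining column sums. Put $[x]=\min(1,x_+)$ and $h(k)=\sum_v[d_v-k]$. Feasibility gives $r\le h(0)$, so $h(l+1)\le r\le h(l)$ for some integer $l\ge0$.

Start from $x_v=[d_v-l-1]$. Raise the entries to $[d_v-l]$, in order of decreasing $\lfloor d_v\rfloor$, until their sum is $r$. At most one *exceptional* entry stops strictly between its two bounds.

The remaining rows can be filled in if and only if, for each integer $k$, their $k$ largest sums add up to at most $\sum_v\min(d_v-x_v,k)$ [9]. Up to a term independent of $x$, this bound equals $\sum_v\min(x_v,(d_v-k)_+)$, which is at most $\min(r,h(k))$. Our row attains $r$ for $k\le l$ and $h(k)$ for $k>l$. It is therefore best for every $k$, and feasibility is preserved.

A fractional entry that is not exceptional makes a fractional $d_v$ integral. Only an exceptional entry can do the opposite. Hence there are at most $|Q|+2|P|$ fractional entries, and none if the data are integers.

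Keep the columns in a balanced tree ordered by $\lfloor d_v\rfloor$, with range subtraction and sums of fractional parts. Binary search finds $l$ and the stopping point. The entries equal to $1$ form a prefix, and after subtracting them we restore the order by moving one run. Fractional entries are handled individually. ∎

## 3 The minimum-cost flow algorithm on biclique networks

Assume that all data are bounded by $N^{O(1)}$ and that $N$ is sufficiently large. Add a root $r$. Join it to every vertex $q$, in both directions, by arcs of capacity $1+|b_q|$ and polynomially bounded cost greater than $2\sum_{uv}c|\gamma_u+\gamma_v|$. The new network is feasible, and an optimal integral flow avoids the root exactly when the original network is feasible. Moreover,
$$F(y)\ge\sum_q|y_q-y_r|-N^{O(1)}. \tag{2}$$

Let $c_\Sigma$ be the total capacity of all arcs. Choose the following powers of two, all between $N^{-O(1)}$ and $N^{O(1)}$:

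* $t_0\le1$ with $t_0(F(0)-F^*)\le1$, and $t_1\ge N^3$;
* $R$ such that positions differ by at most $R$ whenever $F(y)-F^*\le N^2/t_0$, which exists by (2);
* scales $\rho_j=8^j\rho_0$ for the *levels* $j=0,\dots,L$, with $t_1c_\Sigma\rho_1\le1$ and $\rho_{L-1}\ge\max(2R,100/t_0)$;
* $\theta_0\le1/(t_1c_\Sigma\rho_L)$.

Thus $L=O(\log N)$. Choose $\Lambda=\Theta(\log N)$ with $e^{-\Lambda}\le\theta_0/N$. A multiplier $t$ will grow from $t_0$ to $t_1$, so
$$t\,c_\Sigma\,\rho_L\,e^{-\Lambda}\le1/N. \tag{3}$$
We assume for now that positions differ by at most $\rho_{L-1}$. Lemma 6 verifies this by induction.

The construction has three steps. We smooth $F$, represent the smoothed function by a sparse graph, and descend using Theorem 1.

### Step I. Smoothing the objective

Define
$$k_j(s)=e^{-|s|/\rho_j},\qquad \psi_j(s)=\rho_j\ln(1+k_j(s)),\qquad \sigma_j(s)=\frac1{1+e^{-s/\rho_j}} .$$
The function $s_++\psi_j(s)$ has derivative $\sigma_j$, and
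$$(\ln 2)\rho_jk_j\le\psi_j\le\rho_jk_j,\quad \psi_{j-1}\le\frac{\psi_j}8,\quad \frac{k_j}2\le\min(\sigma_j,1-\sigma_j)\le k_j,\quad \sigma_j'\le\frac{k_j}{\rho_j}. \tag{4}$$

Terminals in $P$ *own* the even levels, and terminals in $Q$ own the odd ones. Each terminal $i$ has a distribution for a level $J_i$ among those it owns, given by the numbers $\theta_{i\ell}=\Pr[J_i\ge\ell]$. These are powers of two in $[\theta_0,1]$, nonincreasing in $\ell$, and equal to $1$ for $\ell\le1$. The $J_i$ are independent. They only serve to define expectations and are never sampled.

Let $a_{ij}=\Pr[J_i\le j]$. Put $w_{ij}=\Pr[J_i=j]$ if $i$ owns $j$, and $w_{ij}=a_{ij}$ otherwise. For an arc $uv$, we then have $\Pr[\max(J_u,J_v)=j]=w_{uj}w_{vj}$.

Call $i$ *present* at level $j$ if $a_{ij}>0$. In that case $a_{ij}\ge1/2$, $i$ is present at all higher levels, and $\theta_{i\ell}<1$ for all owned levels $\ell>j$.

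The potential function is
$$\Phi=t\,(F(y)-F^*)+Z+\sum_{i,\ell}\ln\frac1{\theta_{i\ell}}\ \ge0,\qquad Z=\sum_{uv}tc\sum_jw_{uj}w_{vj}\psi_j(s_{uv}).$$
Its derivative with respect to $y$ in direction $\Delta$ is $\sum_{uv}X_{uv}(\Delta_u-\Delta_v)-t\,b\cdot\Delta$, where $\Delta_i=\Delta_{\nu(i)}$ and
$$X_{uv}=tc\sum_jw_{uj}w_{vj}\sigma_j(s_{uv}).$$
The *margin* of an arc is $\mu_{uv}=\mu_{vu}=\sum_j\mu^j_{uv}$, where $\mu^j_{uv}=tc\,w_{uj}w_{vj}k_j(s_{uv})$. By (4), and since $w_{uL}w_{vL}\ge\theta_0$,
$$\frac{\mu_{uv}}2\le X_{uv}\le tc-\frac{\mu_{uv}}2,\qquad \big|X_{uv}-tc\mathbf 1[s_{uv}>0]\big|\le\mu_{uv},\qquad tc\,e^{-\Lambda}\le\frac{3\mu^L_{uv}}N. \tag{5}$$

Finally, summing over the terminals $i'$ on the side opposite to $i$, put
$$M_{ij}=tc\rho_j\sum_{i'}w_{i'j}k_j(z_i-z_{i'}).$$

**Observation 1.** *We have $\rho_j\sum_{i'}\mu^j_{ii'}=w_{ij}M_{ij}$. If $i$ owns $\ell\ge j$, then $M_{ij}\le8^{j-\ell}M_{i\ell}$.*

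The inequality holds because $k_j\le k_\ell$ and $w_{i'j}\le a_{i'j}\le a_{i'\ell}=w_{i'\ell}$.

Step II supplies an estimate $\tilde M_{i\ell}$ with $|\tilde M_{i\ell}-M_{i\ell}|\le(1+M_{i\ell})/100$ at each owned level $\ell\ge2$ where $i$ is present. An *adjustment* of $i$ is one of two operations on these levels:

* halve $\theta_{i\ell}$ at the highest level with $\theta_{i\ell}\tilde M_{i\ell}>4$;
* double $\theta_{i\ell}$ at the lowest level with $\theta_{i\ell}<1$ and $\theta_{i\ell}\tilde M_{i\ell}<1/2$.

**Lemma 3.** *An adjustment keeps the distribution of $J_i$ valid and decreases $\Phi$ by at least $(1+\theta_{i\ell}M_{i\ell})/20$, where $\theta_{i\ell}$ is the old value. If no adjustment applies, the state is* balanced, *meaning that for every terminal $i$ and owned level $\ell$:*

* (B1) *$w_{i\ell}M_{i\ell}\le5$, and $w_{i\ell}M_{i\ell}\ge1/5$ if $\theta_{i\ell}<1$;*
* (B2) *$\theta_{i\ell}<1$ if $\ell\ge L-1$;*
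* (B3) *$1/5\le w_{i\ell}(1+M_{i\ell})\le6$ if $i$ is present at $\ell$.*

*Proof.* If $\theta_{i,\ell+2}=\theta_{i\ell}$ at a halving, or $\theta_{i,\ell-2}=\theta_{i\ell}$ at a doubling, then the neighboring level also qualifies by Observation 1. This contradicts the choice of $\ell$, so monotonicity is preserved. Since $M_{i\ell}\le1/\theta_0$, no value drops below $\theta_0$.

The term $Z$ is affine in $\theta=\theta_{i\ell}$, with slope
$$tc\sum_{i'}\mathbb E\big[\mathbf 1[J_{i'}<\ell]\,(\psi_\ell-\psi_{\max(\ell-2,J_{i'})})(z_i-z_{i'})\big].$$
By (4), this lies between $0.6M$ and $M$, where $M=M_{i\ell}$. At a halving, $\theta M>3.9$ and $\Phi$ changes by at most $\ln2-0.3\,\theta M$. At a doubling, $\theta M<0.52$ and $\Phi$ changes by at most $\theta M-\ln2$. Both give the stated decrease.

Suppose that no adjustment applies. Then $\theta_{i\ell}M_{i\ell}\le5$ at the tested levels. The same holds for $\ell\le1$ by the choice of $\rho_1$. Where $i$ is absent, $\theta_{i\ell}=\theta_{i,\ell+2}=1$, and the bound is inherited from level $\ell+2$.

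If $\theta_{i\ell}<1$, then $\theta_{i\ell}M_{i\ell}\ge2/5$. Hence $\theta_{i,\ell+2}\le5/(64M_{i\ell})<\theta_{i\ell}/2$, reading $\theta_{i,\ell+2}=0$ above level $L$. So $w_{i\ell}\ge\theta_{i\ell}/2$, which proves (B1). If $\theta_{i\ell}=1$ and $i$ is present, then $w_{i\ell}\ge1/2$. Together with (B1), this proves (B3).

An owner of level $L$ has $M_{iL}\ge t_0\rho_L/e>5$. Thus $\theta_{iL}<1$ and $w_{i,L-1}\ge1/2$. An owner $i'$ of level $L-1$ therefore has $M_{i',L-1}\ge t_0\rho_{L-1}/(2e)>5$. This proves (B2). ∎

For a vector $\Delta$ on the terminals of one block, let
$$\|\Delta\|_\mu=\sum_{uv}\mu_{uv}|\Delta_u-\Delta_v|,\qquad E_i=\sum_{i'}\mu_{ii'}|\Delta_i-\Delta_{i'}| .$$
Thus $\sum_iE_i=2\|\Delta\|_\mu$. The next lemma shows that the margins connect nearby terminals well.

**Lemma 4.** *In a balanced state, let $i$ and $i'$ be terminals of one block that are present at level $j$, with $|z_i-z_{i'}|\le K\rho_j$ and $K\ge1$.*

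(a) *If they are on the same side, then $|\Delta_i-\Delta_{i'}|=O(K\rho_j)(E_i+E_{i'})$.*

(b) *If $K\le10\Lambda$, then $|\Delta_i-\Delta_{i'}|=O(\Lambda\rho_j)(E_i+E_{i'}+E_{i''})$ for some $i''$ within distance $64\Lambda\rho_j$ of $i$.*

*Proof.* For an owned level $\ell$ with $\theta_{i\ell}<1$, let $\pi_i$ be the distribution on the opposite side that is proportional to $w_{v\ell}k_\ell(z_i-z_v)$. By (B1), $\pi_i(v)\le5\rho_\ell\mu_{iv}$.

(a) Let $\ell$ be the lowest owned level with $\ell>j$ and $\rho_\ell\ge K\rho_j$, or the highest owned level if there is none. Then $|z_i-z_{i'}|\le\rho_\ell\le64K\rho_j$. Also $\theta_{i\ell},\theta_{i'\ell}<1$, by presence or by (B2). Hence $\pi_i\le e^2\pi_{i'}$, and
$$|\Delta_i-\Delta_{i'}|\le\sum_v\pi_i(v)\big(|\Delta_i-\Delta_v|+|\Delta_v-\Delta_{i'}|\big)\le5\rho_\ell(E_i+e^2E_{i'}).$$

(b) By (a), we may assume that the sides differ. Let $\ell\le j+2$ be the lowest level above $j$ owned by $i$, or its highest level if there is none. By (3), $\pi_i$ gives mass at least $1/2$ to the terminals within $\Lambda\rho_\ell$ of $i$. So one of them, $i''$, is present at $\ell$ and has $|\Delta_i-\Delta_{i''}|\le10\rho_\ell E_i$. Apply (a) to $i''$ and $i'$ at level $\max(j,\ell)$. ∎

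### Step II. The sparse graph

Take $\kappa\ge 1$ from Theorem 1 for $m=N^2$. Choose powers of two $\delta=\Theta(\log^{-2}N)$ and $\xi=\Theta(\kappa^{-1}\log^{-4}N)$, and put $\tau=\xi^8$. The notation $O^*$ hides powers of $1/\xi=N^{o(1)}$. We build the following structure separately for each block.

**Cells.** The terminals present at level $j$ are partitioned into *cells*, each contained in one side. A cell $C$ has weight $W_C=\sum_{i\in C}w_{ij}$ and an auxiliary vertex, its *hub*. Hubs are drawn from a pool of $O(NL)$ isolated vertices. The position $z_C$ is the potential of the hub plus a fixed offset. For $j<L$, the *parent* of $C$ is the level-$(j+1)$ cell of a designated member of $C$.

To *place* $i$ at level $j$, we put it in a cell of its side with $|z_i-z_C|\le\xi^2\rho_j$. If there is none, we create one with $z_C=z_i$.

**Links.** Two cells of level $L$ are always *linked*. A link stores the value $\tilde s(C,C')$ that $z_C-z_{C'}$ had when it was created or last *refreshed*. Two cells of level $j<L$ are linked if their parents coincide, or if their parents are linked with $|\tilde s|\le\Lambda\rho_{j+1}$. For unlinked cells, put $\tilde s=\pm\infty$ according to the sign of $z_C-z_{C'}$.

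Summing over the cells of the opposite side, we maintain
$$\tilde M_C=tc\rho_j\sum_{C'}W_{C'}k_j(\tilde s(C,C')).$$
This is the estimate $\tilde M_{ij}$ for all $i\in C$. If the side of $C$ owns $j$, put $\hat M_C=0$. Otherwise, $\hat M_C$ is a copy of $\tilde M_C$ that is reset whenever the two differ by more than $1$.

**Edges.** The graph $H$ has the vertices $V$ and all hubs. Each member $i$ of $C$ gives an edge from $\nu(i)$ to the hub, with capacity $(1+\hat M_C)/\rho_j$. Each link gives an edge between two hubs. Its capacity is $\xi^5/\rho_j$, plus $tcW_CW_{C'}k_j(\tilde s)$ if the sides differ.

An edge is deleted and reinserted whenever its capacity or stored value changes. Whenever an edge is inserted or reported, we *inspect* it by reading the positions of its ends.

**Gradient.** Let $\tilde\sigma^j_{uv}$ be $\sigma_j(\tilde s)$ for the level-$j$ cells of $u$ and $v$. Define
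$$\tilde X_{uv}=tc\sum_jw_{uj}w_{vj}\tilde\sigma^j_{uv}=tc\Big(\tilde\sigma^L_{uv}+\sum_{j<L}a_{uj}a_{vj}(\tilde\sigma^j_{uv}-\tilde\sigma^{j+1}_{uv})\Big). \tag{6}$$
Terms with an absent terminal vanish. The two forms agree because $w_{uj}w_{vj}=a_{uj}a_{vj}-a_{u,j-1}a_{v,j-1}$.

Split each cell of level $j$ into *groups*, whose members share $w_{ij}$, $a_{ij}$ and, if $j<L$, their cell at level $j+1$. A group $G$ has a counter $\chi_G$, which is reset to zero whenever $|\chi_G|>\xi/\rho_j$. For the terminals and hubs of the block we maintain
$$g_i=(\operatorname{div}\tilde X)_i-\sum_{G\ni i}\chi_G,\qquad g_C=\sum_{G\subseteq C}|G|\chi_G. \tag{7}$$
At a vertex $q\in V$, the data structure holds $g_q=\sum_{\nu(i)=q}g_i-tb_q$. The entries of $g$ sum to zero.

**Rules.** After each toggle, we repeatedly apply the first applicable rule below.

* (R1) Refresh a reported link.
* (R2) Make an adjustment. If the terminal becomes present at some levels, first place it there, from the top down. If it ceases to be present, remove it afterwards.
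* (R3) If an inspection has found $|z_i-z_C|>\xi\rho_j$ for $i\in C$, *move* $i$: remove it from $C$ and place it again.
* (R4) If an inspection has found two cells of one side with $|z_C-z_{C'}|<\xi^2\rho_j$, *merge* them: transfer all members of the smaller to the larger, one at a time.

All links of a cell are also refreshed just before its membership or weight changes. Empty cells are deleted, and links are created and deleted as their definition requires. The state is *settled* when no rule applies.

We toggle only in settled states, and only by vectors with $\|\Delta\|_H\le\tau$. In the analysis, a toggle is a continuous motion of $y$ during which all stored values stay fixed. Between inspections, the difference across an edge $e$ of level $j$ changes by at most
$$2\tau/\operatorname{cap}(e)\le2\xi^3\rho_j. \tag{8}$$

**Observation 2.** *At all times and at every level $j$:*

1. *$|z_i-z_C|\le2\xi\rho_j$ for $i\in C$;*
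2. *hubs of one side are at least $\xi^2\rho_j/2$ apart;*
3. *the stored value of a link is correct to within $\xi\rho_j$;*
4. *linked hubs are at most $9\Lambda\rho_j$ apart, and unlinked hubs are at least $7\Lambda\rho_j$ apart.*

*Proof.* Item 3 follows from (8). So does item 1, because a merge adds at most $\xi^2\rho_j$ to an offset, and (R3) is exhausted before the next merge.

Item 4 is clear at level $L$. Below it, a hub is within $3\xi\rho_{j+1}$ of its parent. By downward induction, linked hubs are therefore within $(\Lambda+1)\rho_{j+1}$, and unlinked hubs are at least $(\Lambda-1)\rho_{j+1}$ apart.

Close hubs are thus linked. Item 2 now follows from (8), (R4) and the definition of placing. ∎

Hence any interval of length $O(\Lambda\rho_j)$ contains $O(\Lambda/\xi^2)$ hubs of level $j$. Each cell has $O^*(1)$ links, children and groups. Unlinked hubs never cross, so $\tilde X$ is constant during a toggle. Also,
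$$|\tilde\sigma^j_{uv}-\sigma_j(s_{uv})|\le O(\xi)k_j(s_{uv})+e^{-\Lambda},\qquad|\tilde M_C-M_{ij}|\le O(\xi)M_{ij}+O(1/N)\quad(i\in C). \tag{9}$$
The estimates therefore have the accuracy required in Step I. A settled state is balanced, and it stays balanced throughout the next toggle.

We round the stored values of $\sigma_j$ and $k_j$ down to $O(\log N)$ bits, with error far below $e^{-\Lambda}$. This error is absorbed in the $e^{-\Lambda}$ terms. All other arithmetic is exact.

In the next lemma, $\|\cdot\|_H$ and $g$ refer to a single block, with its terminals treated as separate vertices.

**Lemma 5.** *In a settled state, and throughout the next toggle:*

(a) *Every $\Delta$ on the terminals and hubs satisfies $\|\Delta\|_\mu=O(\|\Delta\|_H)$ and $|(g-\operatorname{div}X)\cdot\Delta|=O(\xi)\|\Delta\|_H$.*

(b) *Every $\Delta$ on the terminals extends to the hubs with $\|\Delta\|_H=O(L)\|\Delta\|_\mu$.*

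*Proof.* (a) If the level-$j$ cells $C\ni u$ and $C'\ni v$ are linked, route $\mu^j_{uv}$ along the path $u,C,C',v$. The link receives $O(1)$ times its capacity. The edge of a member $i$ receives at most $w_{ij}M_{ij}/\rho_j$. This is $O(1)$ times its capacity, by (B1) for owners and by (9) for non-owners. By (5), the levels at which the cells are unlinked contribute at most $\mu^L_{uv}$ in total. This proves the first bound.

By (5) and (9), $|\tilde X_{uv}-X_{uv}|=O(\xi)\mu_{uv}$. By (7), $(g-\operatorname{div}\tilde X)\cdot\Delta$ is a sum of terms $\chi_G(\Delta_C-\Delta_i)$, one for each member edge $e$, and $|\chi_G|\le\xi\operatorname{cap}(e)$. The second bound follows.

(b) Let $\Delta_C$ be the mean of $\Delta$ over $C$ with weights $w_{ij}$. The weights in a cell agree up to a constant factor. For non-owners they lie in $[1/2,1]$. For owners this follows from (B3), since the values $M_{ij}$ in a cell agree within a factor of $2$. We bound three contributions to $\|\Delta\|_H$.

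First, consider the terms $tcW_CW_{C'}k_j(\tilde s)$ of the links, and the terms $\tilde M_C/\rho_j$ of the member edges of non-owners. For linked cells on opposite sides, put $T=\sum_{i\in C,\,i'\in C'}w_{ij}w_{i'j}|\Delta_i-\Delta_{i'}|$. The triangle inequality gives
$$W_CW_{C'}|\Delta_C-\Delta_{C'}|\le T,\qquad W_{C'}\sum_{i\in C}w_{ij}|\Delta_i-\Delta_C|\le2T.$$
Multiply by $tc\,k_j(\tilde s)$ and sum over all links. Since $k_j(\tilde s)\le2k_j(z_i-z_{i'})$, these terms contribute $O(\|\Delta\|_\mu)$.

Second, each member edge has at most $2/\rho_j$ of capacity left. Lemma 4(a) and the comparability of the weights give $\sum_{i\in C}|\Delta_i-\Delta_C|/\rho_j=O(\sum_{i\in C}E_i)$. This is $O(\|\Delta\|_\mu)$ per level.

Third, each link has $\xi^5/\rho_j$ of capacity left. By Lemma 4(b), $|\Delta_C-\Delta_{C'}|/\rho_j$ is $O(\Lambda)$ times the sum of $E_i$ over the terminals within $O(\Lambda\rho_j)$ of $z_C$. Each terminal is counted by $O(\Lambda^2/\xi^4)$ links of level $j$. This is $O(\xi\Lambda^3)\|\Delta\|_\mu=O(\|\Delta\|_\mu)$ per level. ∎

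### Step III. The descent

**Algorithm 1** BicliqueFlow

1. Set $y=0$, and $\theta_{i\ell}=\theta_0$ for all $\ell\ge2$.
2. **For** $t=t_0,2t_0,\dots,t_1$, run a *phase*:
   1. Build the cells, $H$, $g$ and the data structure from scratch. Apply the rules until the state is settled.
   2. **While** the data structure returns $g(S)/U\le-\delta/\kappa$, toggle with a power of two $\eta\in(\tau/(2U),\tau/U]$, and apply the rules until the state is settled.
3. Compute the throughputs of the flow $x$ of Lemma 6, and round them as in Theorem 2.

**Lemma 6.** *Each toggle decreases $\Phi$ by at least $\tau\delta/(4\kappa)$. At the end of each phase there is a feasible flow $x$ with*
$$t\,(F(y)+\operatorname{cost}(x))=O(N\log^2N),$$
*whose throughputs can be computed in $N^{1+o(1)}$ time. The total decrease of $\Phi$ during the algorithm is $O(N\log^3N)$.*

*Proof.* Integrate Lemma 5(a) along a toggle and sum over the blocks. The change in $\Phi$ is at most
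$$\eta g(S)+O(\xi\tau)\le-\frac{\tau\delta}{2\kappa}+O(\xi\tau)\le-\frac{\tau\delta}{4\kappa}.$$

At the end of a phase, $|g\cdot\Delta|\le\delta\|\Delta\|_H$ for all $\Delta$. By Lemma 1, some flow $f$ in $H$ has net outflows $g$ and $|f_e|\le\delta\operatorname{cap}(e)$. Since $H$ has $O^*(N)$ edges, we can compute $f$ exactly in $N^{1+o(1)}$ time after scaling to integers.

In each block, let $g'$ be the vector (7) minus the net outflows of $f$ along the edges of that block. Then $g'$ vanishes at the hubs, and $\sum_{\nu(i)=q}g'_i=tb_q$ for every $q\in V$. Given any $\Delta$ on the terminals of the block, extend it by Lemma 5(b). We get
$$|(g'-\operatorname{div}X)\cdot\Delta|\le(\delta+O(\xi))\,O(L)\,\|\Delta\|_\mu\le\tfrac12\|\Delta\|_\mu .$$
Apply Lemma 1 to $P\times Q$ with capacities $\mu$. It gives $Y$ with $|Y_{uv}|\le\mu_{uv}/2$ and $\operatorname{div}(X+Y)=g'$. By (5), $x=(X+Y)/t$ is feasible. Its throughputs are $|g'_i|/t$, so $Y$ never has to be computed.

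By Observation 1 and (B1), $\sum_j\rho_j\sum_{uv}\mu^j_{uv}=O(NL)$. In particular, $Z=O(NL)$. By (1) and (5),
$$t\,(F(y)+\operatorname{cost}(x))\le\frac32\sum_j\sum_{uv}\mu^j_{uv}|s_{uv}|=O(NL\Lambda),$$
because the terms with $|s_{uv}|>\Lambda\rho_j$ add up to at most $\Lambda/N$ by (3).

Since $F(y)-F^*\le F(y)+\operatorname{cost}(x)$, doubling $t$ increases $\Phi$ by $O(N\log^2N)$. Initially $Z\le3$ and $\Phi=O(N\log^2N)$. There are $O(\log N)$ phases and $\Phi\ge0$. So both $\Phi$ and its total decrease are $O(N\log^3N)$.

In particular, $\Phi\le N^2$ before every toggle, and positions then differ by at most $R$. Any two terminals of a block are joined by at most three edges of level $L$. A toggle thus changes their difference by $O(\xi^3\rho_L)$, which keeps it below $\rho_{L-1}$. Only differences within a block were used, so our standing assumption holds by induction. ∎

**Lemma 7.** *The phases of Algorithm 1 take $O^*(N)$ time in total.*

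*Proof.* To start a phase, place the terminals in sorted order and construct the links from the top down. The contribution of unlinked cells to $\operatorname{div}\tilde X$ comes from prefix sums of the weights $W_C$. This takes $O^*(N)$ time.

By Lemma 6 and Theorem 1, there are $O^*(N)$ toggles and reports. By Lemmas 3 and 6,
$$\sum_{\text{adjustments}}(1+\theta_{i\ell}M_{i\ell})=O^*(N). \tag{10}$$

*Local work.* An *update* is a refresh, the creation or deletion of a link between existing cells, the transfer of one terminal by (R3) or (R4), or an adjustment. The candidates for placing a terminal or linking a cell are the children of $O^*(1)$ known cells of the next level. At level $L$, there are only $O^*(1)$ cells.

If two existing cells change their link status, they are at least $7\Lambda\rho_j$ apart, so the change does not propagate to level $j-1$. Hence each report, transfer or adjustment causes $O^*(1)$ updates. The tests for adjustments are made per group, since a group of owners shares $\theta_{i\ell}$ and $\tilde M_{i\ell}$.

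*Resets.* We show below that an update changes $\tilde X$ by a constant on each of $O^*(1)$ rectangles, whose sides are groups or single terminals. To maintain (7), we add the resulting change to the counter of each group, or directly to the single terminal. A terminal enters or leaves a group with one transfer of $g$.

The only other work is resetting a counter $\chi_G$ or a copy $\hat M_C$, which takes $O^*(|G|)$ or $O^*(|C|)$ time. Define the *volume* of an update as the sum of

* $\rho_j$ times the total absolute change on each rectangle of level $j$, and
* $|C|$ times the absolute change of $\tilde M_C$, over the cells of non-owners.

Consider the credit
$$\sum_G|G|\,|\chi_G|\rho_j/\xi+\sum_C|C|\,|\tilde M_C-\hat M_C|,$$
where the second sum is over the cells of non-owners. An update raises it by $O^*(1+\text{volume})$, and a reset lowers it by at least $|G|$ or $|C|$. So an update takes $O^*(1+\text{volume})$ amortized time.

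*Volumes.* For $i$ present at $j$, let $\lambda_{ij}=1$ if $i$ owns $j$, and $\lambda_{ij}=1+M_{ij}$ otherwise. Recall that $|C|\le2W_C$ for a cell of non-owners.

* A refresh affects the products of the groups of two cells. If their sides differ, its volume is $O(tcW_CW_{C'}k_j(\tilde s))$ times the change in $\tilde s$. This is $O(1)$ by (8). Otherwise the volume is zero.
* Creating or deleting a link between existing cells affects the same kind of rectangles. Its volume is $O(1)$ by (3).
* A transfer of $i$ at level $j$ affects $\{i\}\times G$ for the groups $G$ in cells linked to its old or new cell. By (9), its volume is $O(1+w_{ij}M_{ij})$. Transfers occur only in balanced states, so this is $O(\lambda_{ij})$.
* An adjustment changes $a_{ij}$ for $j\in\{\ell-2,\ell-1\}$, and $w_{ij}$ for $j\in\{\ell-2,\ell-1,\ell\}$, each by at most $\theta_{i\ell}$. In the second form of (6), the change in term $j$ is constant on each opposite group of level $j$. It vanishes unless the cells of $i$ and of the group are linked at level $j$ or $j+1$. Moreover, $|\tilde\sigma^j-\tilde\sigma^{j+1}|=O(k_\ell+e^{-\Lambda})$ and $a_{i'j}\le w_{i'\ell}$. With Observation 1 for the changes of $\tilde M$, the volume is $O(1+\theta_{i\ell}M_{i\ell})$.

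In view of (10), it remains to bound the sum of $\lambda_{ij}$ over all transfers.

*Transfers.* Let $K_0=\log_2N+5$, so that $K_0\xi\le1/2$. Summing over all cells $C$ and their levels $j$, put
$$\Psi=\sum_C\sum_{i\in C}\lambda_{ij}\Big(\log_2\frac N{|C|}+K_0\frac{|z_i-z_C|}{\xi\rho_j}\Big).$$
Each bracket is nonnegative and $O(\log N)$. Also $\sum\lambda_{ij}=O(NL+Z)$, so $\Psi=O^*(N)$ at the start of a phase. The values $\lambda_{ij}$ in a cell agree within a factor of $2$. Hence removing $i$ raises the terms of the other members by at most $3\lambda_{ij}$ in total. Four events change $\Psi$.

* A move lowers the bracket of $i$ from at least $K_0$ to at most $\log_2N+1/2$. So $\Psi$ drops by at least $\lambda_{ij}$.
* A merge lowers the logarithm of every transferred terminal by at least $1$, and raises its other term by at most $1/2$. So $\Psi$ drops by at least $\lambda_{ij}/2$ per transferred terminal.
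* An adjustment changes the values $\lambda$ of other terminals by $O(\theta_{i\ell}M_{i\ell})$ in total. If $i$ enters or leaves a level $j$, then $\theta_{i\ell}\ge1/2$, so $\lambda_{ij}\le1+2\theta_{i\ell}M_{i\ell}$. Thus $\Psi$ rises by $O^*(1+\theta_{i\ell}M_{i\ell})$.
* During a toggle by $\Delta$, the values $\lambda$ change at total rate $O(\|\Delta\|_\mu)$, summed over the blocks, because $|k_j'|\le k_j/\rho_j$. This is $O(\tau)$ by Lemma 5(a). The offsets contribute $O(K_0\tau/\xi)$, because $\lambda_{ij}/\rho_j$ is $O(1)$ times the capacity of the member edge. So $\Psi$ rises by $O(1)$.

The sum of $\lambda_{ij}$ over all transfers is therefore $O^*(N)$. Altogether we make $O^*(N)\le N^2$ calls to the data structure, and Theorem 1 completes the proof. ∎

**Theorem 2.** *Let a biclique network of size $N$ have integer supplies, capacities and costs bounded by $N^{O(1)}$. In deterministic $N^{1+o(1)}$ time, we can decide feasibility and, if it is feasible, compute the throughputs of an integral minimum-cost flow and an integral minimizer of $F$.*

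*Proof.* After the last phase, Lemma 6 gives $F(y)+\operatorname{cost}(x)<1/(N+1)$. Apply Lemma 2 to the throughputs of $x$, and freeze all arcs other than the $O(N)$ listed ones. The listed arcs form an explicit network with integer supplies, in which we compute an integral minimum-cost flow. The combined flow is integral and exceeds the optimal cost by less than $1$, so it is optimal. Its root arcs decide feasibility.

Since the costs are integers, the mean of $F(\lfloor y+\zeta\mathbf 1\rfloor)$ over $\zeta\in[0,1)$ equals $F(y)$. This function of $\zeta$ is integer valued and at least $F^*$. It is constant on each of the at most $N+1$ intervals determined by the fractional parts of $y$. On the longest interval it must therefore equal $F^*$. In the feasible case, removing the root arcs does not increase $F$ and does not change $F^*$. So this point also minimizes the original function. ∎

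Large costs are handled by cost scaling, in the manner of [11].

**Theorem 3.** *If the costs in Theorem 2 are arbitrary integers in $[-D,D]$, where $D\ge2$, the same output can be computed with $N^{1+o(1)}\log D$ operations on $O(\log(ND))$-bit integers.*

*Proof.* Test feasibility with zero costs, for which $y=0$ is then a minimizer. Reveal the costs one bit at a time. In each round we know an integral minimizer $y^\circ$ of the function $F^\circ$ given by the doubled previous costs. The new function $F$ has every $s_{uv}$ shifted by at most $2$.

Choose an integral minimizer $y^*$ of $F$ for which $y^*-y^\circ$ has the least range. Suppose that two consecutive values of $y^*-y^\circ$ differ by at least $3$, and let $S$ be the set of vertices above this gap. Convexity of $s_+$, applied to each arc, gives
$$F(y^*)-F(y^*-\mathbf 1_S)\ge F^\circ(y^\circ+\mathbf 1_S)-F^\circ(y^\circ)\ge0.$$
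This contradicts the choice of $y^*$. So, after a translation, $y^*-y^\circ$ vanishes at a fixed vertex $o$ and has entries in $[-2N,2N]$.

In each block, sort the positions at $y^\circ$ and shorten every gap larger than $6N$ to $6N$. Choose polynomially bounded terminal costs that give these differences at potential $0$, and call the resulting function $F'$. Then $F'(y)-F(y^\circ+y)$ is constant for $\|y\|_\infty\le3N$. By convexity, $y^*-y^\circ$ minimizes $F'$. Any minimizer $y$ of $F'$ with $\|y\|_\infty\le2N$ in turn gives a minimizer $y^\circ+y$ of $F$.

To find one, add unit-capacity arcs of cost $2N$ in both directions between $o$ and every other vertex. This adds $\sum_q(|y_q-y_o|-2N)_+$ to $F'$. The added term vanishes at one minimizer of $F'$, and hence at every minimizer of the sum. Apply Theorem 2 and translate so that $y_o=0$.

In the last round, each $s_{uv}$ has the same sign at $y$ in the shortened network as at $y^\circ+y$ in the original. By (1), the two networks have the same optimal flows. One more application of Theorem 2 finds such a flow. ∎

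## 4 The minimum-cost MMDC algorithm on point sets

Suppose that the allowed pairs of $A\times B$ are partitioned into bicliques, and that on each biclique the cost has the form $\gamma_p+\gamma_{p'}$. We construct a network in which these bicliques are blocks of capacity $1$.

Give each $p\in A$ supply $Dem(p)$ and each $p'\in B$ supply $-Dem(p')$. A new vertex $o$ balances the supplies. Add arcs of cost zero from $o$ to each point of $A$, and from each point of $B$ to $o$. The arc at a point $p$ has capacity $Cap(p)-Dem(p)$, and is omitted if this is zero.

The integral feasible flows are exactly the MMDCs, with the same costs. The throughputs are the degrees of the points in each biclique. We call them the *compact form* of the matching. Lemma 2 lists a matching $\mathcal M$ with these degrees in near-linear time plus $O(|\mathcal M|)$.

We need one fact about range trees [3, Theorem 1]. In fixed dimension, the incidences between $n$ points and $n$ axis-parallel boxes can be partitioned into bicliques of total size $n\log^{O(1)}n$, in the same time.

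**Theorem 4.** *Fix $d$ and linear forms $f_1,\dots,f_h$ on $\mathbb R^d$ with integer coefficients. Let $A$ and $B$ consist of $n$ integer points in $[-D,D]^d$, where $D\ge2$, and let the pair $(p,p')$ cost $\max_kf_k(p-p')$. For arbitrary demands and capacities, we can compute a minimum-cost MMDC in compact form, or report that none exists, deterministically in $n^{1+o(1)}\log D$ operations on $O(\log(nD))$-bit integers.*

*Proof.* Assign each pair to the first index $k$ that attains the maximum. For fixed $k$, this condition compares $(f_k-f_{k'})(p)$ with $(f_k-f_{k'})(p')$ for each $k'\ne k$. It is thus an incidence between a point and a box in dimension $h-1$. On the resulting bicliques, the cost is $f_k(p)-f_k(p')$. The network has size $n\log^{O(1)}n$, and Theorem 3 applies. ∎

The $L_1$ and $L_\infty$ distances have this form. So does every fixed rational polyhedral norm, after scaling.

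**Theorem 5.** *Fix $d$ and $\alpha>0$. Let $A,B\subset\mathbb R^d$ have $n$ points in total, let the pair $(p,p')$ cost $\|p-p'\|_2^\alpha$, and let $0<\varepsilon\le1/2$. For arbitrary demands and capacities, we can compute a $(1+\varepsilon)$-approximate MMDC in compact form, or report that none exists, in deterministic $(n/\varepsilon^d)^{1+o(1)}$ time on a real RAM that evaluates a cost in constant time.*

*Proof.* Test feasibility using the single block $A\times B$. Let $\beta\ge 0$ be the least number such that some MMDC uses only pairs at $L_\infty$ distance at most $\beta$. A *gap* is zero or a difference between consecutive values of one coordinate. There are $O(n)$ gaps, and $\beta$ is a sum of at most $n$ of them. So some gap $h'$ satisfies $h'\le\beta\le nh'$.

Use binary search to find the least gap $h$ with $\beta\le nh$. Each test applies Theorem 2 to incidences between points and cubes. Then $h\le\beta\le nh$. If $h=0$, the test gives a matching of cost zero. Otherwise, the optimal cost $OPT$ satisfies
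$$h^\alpha\le OPT\le n^2(\sqrt d\,nh)^\alpha .$$

Choose $D=n^{O(1)}h$ so that $D^\alpha$ exceeds twice this upper bound. Shorten every gap larger than $D$ to $D$. A pair whose distance changes costs more than $2\,OPT$ both before and after. Hence the matchings of cost at most $2\,OPT$ are unaffected, and the points now lie in a cube of side $nD$.

We use a grid version of the well-separated pair decomposition [4]. Subdivide the cube by $O(\log(n/\varepsilon))$ nested grids, halving the side each time. Assign each pair to the coarsest grid in which its two boxes are at least $1/\varepsilon$ side lengths apart. If there is no such grid, assign it to the finest one.

The pairs assigned to two given boxes form a biclique, and each point lies in $O(\varepsilon^{-d})$ bicliques per grid. In a separated biclique, all costs agree within a factor $1+O(\varepsilon)$. With enough grids, all costs in the other bicliques are at most $\varepsilon h^\alpha/n^2$.

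Give each biclique the cost of one of its pairs, rounded to a multiple of $\varepsilon h^\alpha/n^2$. In this unit, the costs are integers bounded by $(n/\varepsilon)^{O(1)}$. The rounding and the location of points in the grids are done by binary search. The cost $W$ of any matching changes by $O(\varepsilon)(W+h^\alpha)$. Since $h^\alpha\le OPT$, Theorem 3 returns a matching of true cost at most $(1+O(\varepsilon))OPT$. Dividing $\varepsilon$ by a constant completes the proof. ∎
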